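# Removing the tunneling effect from projection methods: a universal rate in the plane and the role of codimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence for projections onto convex sets normally depend on how narrow the corridor between the sets is. We show that one narrow direction can be disregarded. In a Hilbert space, if the intersection contains a ball of codimension one, a common point is found in finitely many steps. Under a condition weaker than linear regularity, with known constant and a known bound on the initial distance, we obtain linear convergence in norm. In the plane the condition always holds, so all consistent problems admit one universal linear rate. If the intersection lies in a known disk, a single interruption of Fejér monotonicity is enough for such a rate. No deterministic monotone method has a rate that is uniform in the starting point and valid for all planar problems. From dimension three on, every deterministic method is arbitrarily slow for some pair of sets.

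*Mathematics Subject Classification:* 65B99, 90C25, 90C60.
*Key words and phrases:* projections onto convex sets, Fejér monotonicity, linear convergence, finite termination.

## 1. Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$, $\dim H\ge2$, with $C^*\equiv\bigcap_jC_j\ne\emptyset$. Projection methods approximate a point of $C^*$ by means of the projections $P_j$ onto the separate sets; see [2] for a survey and [16] for the parallel form. They become slow when the iterates enter a narrow corridor between the sets. Crombez [6] observed that this "tunneling effect" depends strongly on the starting point. He connected it with the Fejér property

$$|x_{k+1}-w|\le|x_k-w|\qquad\text{for all }w\in C^*, \tag{1}$$

and constructed a convergent algorithm that may interrupt (1). His evidence for a gain in speed was numerical. This leaves two questions. Can a projection method have a speed that depends neither on the sets nor on the position of the starting point? If so, must it give up (1)?

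The rates for $d(x_k,C^*)$ that we know of rest on quantitative information about the corridor. Put

$$f(x)=\max_j d(x,C_j).$$

Linear regularity, $d(x,C^*)\le\kappa f(x)$, gives linear convergence [2]. For alternating projections, regularity of this kind is also necessary [10]. Weaker error bounds give weaker rates [5], [9]. For tangent sets, the Douglas–Rachford and circumcentered-reflection methods can be much faster than alternating projections [3], [1], but their speed still depends on the order of contact. Finite termination is usually obtained from polyhedrality or a Slater-type condition; see [11], [4].

As an example, take in the plane the horizontal axis and the epigraph of a convex function that equals $\exp(-1/t^2)$ near $0$. Alternating projections and circumcentered reflections both converge sublinearly [1, Section 4]. Given $R\ge d(x_0,C^*)$, one of our algorithms comes within $\varepsilon\le R$ of $C^*$ in at most $20\ln(640R/\varepsilon)$ steps. The same bound holds for all closed convex sets in the plane with a common point. Here a *step* consists of one projection onto each set.

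The basic idea concerns the level sets $\{f\le s\}$, which are the tunnels. Classical arguments reach such a set quickly if it contains a large ball. We show that it is enough to contain a large *flat ball*

$$\Delta=\{c+v:\ v\perp\nu,\ |v|\le\rho\},$$

with centre $c$, radius $\rho$ and unknown unit normal $\nu$. The thickness of the tunnel in the direction $\nu$ then plays no role. The results are as follows.

* Given $R\ge\rho$, we find a point $\hat x$ with $f(\hat x)\le4\sup_\Delta f$ for every flat ball of radius $\rho$ centred within $R$ of $x_0$. This takes $O(R^2/\rho^2)$ steps, or $O(m\ln(16R/\rho))$ steps in $\mathbb R^m$. If $\Delta\subset C^*$, then $\hat x$ is an exact solution (Theorem 1).
* Replacing balls by flat balls in linear regularity leads to a condition that we call roundness. Given its constant and $R\ge d(x_0,C^*)$, we obtain linear convergence in norm. All planar problems are round (Theorem 2).
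* In the plane, if $C^*$ lies in a known disk, a universal linear rate is attained with (1) violated only for $k=0$ (Theorem 3).
* For deterministic methods these results are sharp. Without an interruption, convergence in the plane can be arbitrarily slow in the worst case over starting points (Theorem 4). Codimension one cannot be replaced by two, and there is no universal rate in $\mathbb R^3$ (Theorem 5).

Section 2 contains the geometric lemmas and the algorithms, and Section 3 proves their convergence. Section 4 gives examples, including those which prove the negative results.

## 2. Description of the algorithms

We write $B(x,R)$ for a closed ball. The function $f$ is convex and $1$-Lipschitz, and it vanishes exactly on $C^*$. To *project* a point $z$ means to compute $P_1z,\dots,P_rz$, which is one step. If $z\notin C_j$, the *cut* of $C_j$ at $z$ is the pair $(n,d)$ with $d=|z-P_jz|$ and $n=(z-P_jz)/d$. It satisfies

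$$\langle n,w-z\rangle+d=\langle n,w-P_jz\rangle\le d(w,C_j)\qquad(w\in H). \tag{2}$$

A flat ball cannot be thin in two different directions. We need this in the following form.

**Lemma 1.** *Let $\Delta$ be a flat ball with centre $c$ and radius $\rho$. Let $e,n$ be unit vectors such that $\langle e,w\rangle\le0$ and $\langle n,w\rangle\le b$ on $\Delta$. Then*

$$\langle e+n,c\rangle\le b-\rho\,|n-\langle n,e\rangle e|.$$

*Proof.* Let $e',n'$ be the components of $e,n$ orthogonal to the normal $\nu$ of $\Delta$. Maximizing over $\Delta$ gives $\langle e,c\rangle\le-\rho|e'|$ and $\langle n,c\rangle\le b-\rho|n'|$. If $\Pi$ is the orthogonal projection onto $e^\perp$, then $|\Pi\nu|=|e'|$. Hence $|\Pi n|\le|n'|+|\Pi\nu|=|n'|+|e'|$. Adding the two inequalities gives the result. □

The following test uses at most four steps and returns a unit vector. If $f$ vanishes at a projected point, we have a solution and all computations stop.

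**Test at $x$, with parameter $\rho$.** Take $x$ as the origin and put $h=\rho/5$.

(i) Project $0$, and let $(e,f(0))$ be the cut of a farthest set. IF $f(0)\ge2h$, return $e$. Otherwise continue, writing vectors as $w=\bar w+w_ee$ with $\bar w\perp e$.

(ii) Project $z^+=he$ and $z^-=-he$. IF some cut $(n,d)$ at one of these points has $|\bar n|\ge\frac12$, return $(e+n)/|e+n|$. ELSE IF some cut $(n,d)$ at $z\in\{z^+,z^-\}$ has $d\ge2h$ or $\langle n,z\rangle<0$, return $n$.

(iii) Now all cuts at $z^\pm$ satisfy

$$|\bar n|<\tfrac12,\qquad \pm n_e>\tfrac{\sqrt3}2,\qquad d<2h. \tag{3}$$

If $z^+\notin C_j$, write the hyperplane $\langle n,w-P_jz^+\rangle=0$ of its cut as $w_e=u_j(\bar w)$, with $u_j$ affine on $e^\perp$. If $z^+\in C_j$, put $u_j\equiv h$. Define $l_j$ in the same way from $z^-$, with $l_j\equiv-h$ if $z^-\in C_j$. Put

$$U=\min_ju_j(0),\qquad L=\max_jl_j(0),\qquad y=\tfrac12(U+L).$$

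(iv) Project $ye$, and let $(n,d)$ be the cut of a farthest set $C_j$. IF $n_e\ge0$, let $\alpha=u_j$ and let $\beta$ be an $l_i$ with $l_i(0)=L$. ELSE let $\alpha=l_j$ and let $\beta$ be a $u_i$ with $u_i(0)=U$. Put

$$a=n_e(\alpha(0)-y),\qquad v_1=\bar n+n_e\nabla\beta,\qquad v_2=n_e(\nabla\beta-\nabla\alpha).$$

Let $v=v_1$ if $a\le0$, and let $v$ be the longer of $v_1,v_2$ if $a>0$. Return $(e+v/|v|)/\sqrt2$, or $e$ if $v=0$. □

By (3), a function $u_j$ that comes from a cut has $u_j(0)=h-d/n_e\in(-2h,h)$. Likewise $l_j(0)\in(-h,2h)$ if $l_j$ comes from a cut. So all projected points lie within $2h$ of $x$. Since $f(z^\pm)>0$ when (iii) is reached, $\beta$ always comes from a cut.

**Lemma 2.** *Let $\Delta$ be a flat ball with centre $c$ and radius $\rho$, and let $s=\sup_\Delta f$. Suppose that $f>4s$ at all points projected by the test at $x$. Then the returned vector $g$ satisfies*

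$$\langle g,x-c\rangle\ge\rho/15. \tag{4}$$

*Proof.* With $x=0$, we must show that $\langle g,c\rangle\le-h/3$. By (2),

$$\langle e,w\rangle\le s-f(0)\le-\tfrac34f(0)\le 0\qquad(w\in\Delta).$$

This settles a return in (i). From now on $f(0)<2h$, so $s<h/2$. The displayed inequality also allows us to use Lemma 1.

Every cut at $z\in\{z^+,z^-\}$ satisfies $\langle n,w\rangle\le s-d+\langle n,z\rangle$ on $\Delta$. In the first case of (ii), the right-hand side is at most $3h/2$. Lemma 1 gives $\langle e+n,c\rangle\le3h/2-5h/2=-h$, and so $\langle g,c\rangle\le-h/2$. In the second case of (ii), the right-hand side is at most $-h/2$ if $d\ge2h$. If instead $\langle n,z\rangle<0$, it is at most $(1-\sqrt3)h/2<-h/3$, because $|n_e|>\sqrt3/2$.

It remains to treat (iv). Let $w\in\Delta$. By (2) and (3), the functions that come from cuts satisfy $w_e-u_i(\bar w)\le2s$ and $l_i(\bar w)-w_e\le2s$. For either sign of $n_e$ we therefore have

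$$n_e(\beta(\bar w)-w_e)\le2s, \tag{5}$$

and, provided that $\alpha$ comes from a cut,

$$n_e(w_e-\alpha(\bar w))\le2s. \tag{6}$$

As $y$ is the midpoint of $L$ and $U$,

$$n_e(y-\beta(0))=\tfrac12|n_e|(U-L)\le a. \tag{7}$$

The cut at $ye$ gives $\langle\bar n,\bar w\rangle+n_e(w_e-y)\le s-d$, where $d>4s$. Adding (5) and using (7), we obtain

$$\langle v_1,w\rangle\le a+3s-d<a. \tag{8}$$

If $a\le0$, this shows that $v\ne0$ and that $\langle v,w\rangle<0$ on $\Delta$.

Suppose that $a>0$. Let $p=P_jz^+$ if $n_e\ge0$, and $p=P_jz^-$ otherwise. Then $p_e=\alpha(\bar p)$, and $|\bar p|\le h$ by (3). Because $p$ belongs to $C_j$, the cut at $ye$ gives $\langle\bar n,\bar p\rangle+n_e(\alpha(\bar p)-y)\le-d$. This can be written as

$$\langle v_1-v_2,\bar p\rangle\le-(a+d). \tag{9}$$

It follows that $|v|\ge(a+d)/(2h)$. It also follows that $\bar p\neq0$, so $\alpha$ comes from a cut. Adding (5) and (6) and using (7), we get

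$$\langle v_2,w\rangle\le4s+n_e(\alpha(0)-\beta(0))\le d+2a.$$

Together with (8), this gives $\langle v,w\rangle\le2(a+d)\le4h|v|$.

In both cases $v/|v|$ is a unit vector orthogonal to $e$, and $\langle v/|v|,w\rangle\le4h$ on $\Delta$. Lemma 1 yields $\sqrt2\,\langle g,c\rangle\le4h-5h=-h$. □

Inequality (9) uses that a projection is a point of the set, which is more than a separating hyperplane would tell us. By (4), the test separates $x$ from the full ball $B(c,\rho/15)$, although that ball need not lie in the tunnel. We can thus insert the test into the perceptron iteration [14], or into the centre-of-gravity method of Levin [8] and Newman [13].

**Algorithm 1.** Let $x_0$ and $R\ge\rho>0$ be given, and put $\eta=\rho/15$. Perform the test at points $\xi_0,\dots,\xi_{M-1}$, with results $g_0,\dots,g_{M-1}$, in one of two ways.

a. In any $H$, let $M=\lfloor R^2/\eta^2\rfloor+1$ and $\xi_0=x_0$. Let $\xi_{i+1}$ be the point of $B(x_0,R)$ nearest to $\xi_i-\eta g_i$.

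b. In $\mathbb R^m$, let $M=\lceil2.2\,m\ln(16R/\rho)\rceil$ and $G_0=B(x_0,R+\eta)$. Let $\xi_i$ be the centroid of $G_i$, and put $G_{i+1}=\{w\in G_i:\langle g_i,w-\xi_i\rangle\le0\}$.

The output $\hat x$ is a projected point with the least value of $f$. □

This algorithm makes no attempt to respect (1). A monotone sequence that has come close to $C^*$ cannot move away again to inspect the sets. Our second algorithm, for the plane, therefore works from a distance. It relies on the next lemma.

**Lemma 3.** *Let $C\subset\mathbb R^2$ be nonempty, closed and convex, with projection $P$. Let $\Delta$ be a segment with midpoint $c$ and length $2a>0$. Let $S$ be a finite set such that every ray starting in $B(c,a)$ passes within $a/4$ of a point of $S$. If*

$$\langle z-Pz,w-Pz\rangle\le0\qquad(z\in S,\ w\in\Delta), \tag{10}$$

*then $c\in C$.*

*Proof.* Let $\Delta=[-a,a]\times\{0\}$, and suppose that $0\notin C$. There is a unit vector $u$ with $\langle u,q\rangle<0$ for all $q\in C$. After reflecting the axes, we may assume that $u_1,u_2\ge0$.

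Take $z\in S$ within $a/4$ of the ray from $(a/2,a/4)$ in the direction $u$. Then $z_1\ge a/4$ and $z_2\ge0$. Moreover $z=\lambda u+v$ with $\lambda\ge0$ and $|v|\le a$. Put $p=Pz$ and $n=z-p$. Applying (10) at the endpoints of $\Delta$ gives

$$a|n_1|\le\langle n,p\rangle=\lambda\langle u,p\rangle+\langle v,p\rangle-|p|^2\le|p|(a-|p|)\le a^2/4.$$

Hence $|p|\le a$ and $p_1=z_1-n_1\ge0$. As $\langle u,p\rangle<0$, we must have $p_2<0$, and so $n_2>0$. The point $w=(p_1,0)$ belongs to $\Delta$ and satisfies $\langle n,w-p\rangle=-n_2p_2>0$. This contradicts (10). □

**Algorithm 2.** Let $x_0\in\mathbb R^2$ and $R\geq d(x_0,C^*)$, $R>0$, be given. Put $R_i=2^{1-i}R$, $c_0=x_0$, $\theta_0=0$ and $K_0=B(x_0,2R)$. For $i=0,1,\dots$ do the following.

(i) As the next 3025 iterates, take points equally spaced by arc length along the spiral

$$\Gamma_i(\theta)=c_i+(40-2\theta)R_i\,\bigl(\cos(\theta+\theta_i),\ \sin(\theta+\theta_i)\bigr),\qquad0\le\theta\le3\pi.$$

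They are taken in order and include both endpoints. Project each of them.

(ii) Let $K_{i+1}$ be the set of $w\in K_i$ with $\langle z-P_jz,w-P_jz\rangle\le0$ for all these points $z$ and all $j$.

(iii) IF $K_{i+1}$ contains a segment of length $R_i/2$, take its midpoint as all further iterates. ELSE choose $c_{i+1}\in K_{i+1}$, and let $\theta_{i+1}$ be the polar angle of $\Gamma_i(3\pi)-c_{i+1}$. □

Supporting half-spaces are collected in (ii) as, for instance, in [15].

## 3. Convergence of the constructed sequences

### A. Properties of Algorithm 1

All projected points lie within $R+\eta+2h$ of $x_0$, so

$$|\hat x-x_0|\le\tfrac32R. \tag{11}$$

Let $\Delta$ be a flat ball of radius $\rho$ with centre $c\in B(x_0,R)$. Suppose that $f(\hat x)>4\sup_\Delta f$. Then Lemma 2 applies to every test, so $\langle g_i,\xi_i-c\rangle\ge\eta$ for all $i<M$.

In version a this gives

$$|\xi_{i+1}-c|^2\le|\xi_i-\eta g_i-c|^2\le|\xi_i-c|^2-\eta^2.$$

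Hence $M\eta^2\le R^2$, contrary to the choice of $M$.

In version b it gives $B(c,\eta)\subset G_M$. By Grünbaum's theorem [7], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<\exp(-1/2.2)$ of its volume. Hence $\eta^m<\exp(-M/2.2)(R+\eta)^m$. Since $(R+\eta)/\eta\le16R/\rho$, this also contradicts the choice of $M$.

Counting four steps for each test, we have proved the following.

**Theorem 1.** *The output of Algorithm 1 satisfies*

$$f(\hat x)\le4\sup_\Delta f$$

*for every flat ball $\Delta$ of radius $\rho$ with centre in $B(x_0,R)$. In particular, if $C^*$ contains such a flat ball, then $\hat x\in C^*$. Version a takes at most $904R^2/\rho^2$ steps, and version b at most $10m\ln(16R/\rho)$ steps.*

If $R$ and $\rho$ are unknown, we may run the algorithm with $R=2^i$ and $\rho=2^{-i}$ for $i=0,1,\dots$. This terminates at an exact solution whenever $C^*$ contains some flat ball.

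We now turn from $f$ to the distance to $C^*$.

**Definition.** Let $\kappa\ge1$. The sets are *$\kappa$-round on* $V\subset H$ if the following holds for each $x\in V\setminus C^*$, with $\delta=d(x,C^*)$. The set $\{f\le f(x)\}$ contains a flat ball of radius $\delta/\kappa$ whose centre is within $\delta$ of $P_{C^*}x$.

Linear regularity with constant $\kappa$ implies $\kappa$-roundness, because $f\le f(x)$ on $B(P_{C^*}x,f(x))$. In the plane, the segment from $x$ to $P_{C^*}x$ is a flat ball of radius $\delta/2$ on which $f\le f(x)$. So **every planar problem is $2$-round**.

Assume that $d(x_0,C^*)\le R$ and that the sets are $\kappa$-round on $B(x_0,6R)$. Given $0<\varepsilon\le R$, run Algorithm 1 with $4R$ in place of $R$ and with $\rho=\varepsilon/(5\kappa)$. We claim that

$$|\hat x-x_0|\le6R,\qquad d(\hat x,C^*)<\varepsilon. \tag{12}$$

The first inequality is (11). Suppose that the second fails, and take $w\in C^*\cap B(x_0,R)$. Let $\Delta$ be the flat ball which the definition provides for $\hat x$. Its radius is at least $5\rho$, and its centre $c$ satisfies

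$$|c-w|\le d(\hat x,C^*)+|P_{C^*}\hat x-w|\le2|\hat x-w|\le14R.$$

The flat ball $w+\frac15(\Delta-w)$ has radius at least $\rho$, and its centre lies in $B(x_0,4R)$. By convexity, $f\le f(\hat x)/5$ on it. Theorem 1 now gives $f(\hat x)\le\frac45f(\hat x)$. Thus $\hat x\in C^*$, a contradiction.

Take $\varepsilon=R/2$, restart from $\hat x$ with $R/2$ in place of $R$, and continue in this way. The successive outputs $x^{(i)}$, with $x^{(0)}=x_0$, satisfy

$$d(x^{(i)},C^*)\le2^{-i}R,\qquad|x^{(i+1)}-x^{(i)}|\le6\cdot2^{-i}R.$$

Only roundness on $B(x_0,12R)$ is needed for this. The outputs converge to some $x^*\in C^*$, with $|x^{(i)}-x^*|\le12\cdot2^{-i}R$. In each run the two radii in Algorithm 1 have ratio $40\kappa$. Writing $x_k$ for the latest output after $k$ steps, we arrive at the following result.

**Theorem 2.** *Let $R$ and $\kappa$ be given. Suppose that $d(x_0,C^*)\le R$ and that the sets are $\kappa$-round on $B(x_0,12R)$. Then the restarted Algorithm 1 converges in norm to a point $x^*\in C^*$, and*

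$$|x_k-x^*|\le24R\cdot2^{-k/N}.$$

*Here $N=904(40\kappa)^2$ for version a, and $N=10m\ln(640\kappa)$ for version b. In $\mathbb R^m$, a single run finds a point within $\varepsilon\le R$ of $C^*$ in at most $10m\ln(320\kappa R/\varepsilon)$ steps. In the plane all this holds with $\kappa=2$, for arbitrary closed convex sets with $d(x_0,C^*)\le R$.*

### B. Properties of Algorithm 2

If stage $i$ does not stop, then $K_{i+1}$ has diameter less than $R_{i+1}$. By induction,

$$\emptyset\ne C^*\cap K_0\subset K_i\subset B(c_i,R_i). \tag{13}$$

*The stopping rule gives a solution.* Consider a ray starting in $B(c_i,2R_i)$. Outside this disk, its distance from $c_i$ increases strictly, while its polar angle about $c_i$ varies by less than $\pi$. Let $\psi(\theta)$ be a continuous choice of this angle at distance $(40-2\theta)R_i$. Between $\theta=0$ and $\theta=3\pi$, the function $\theta+\theta_i-\psi(\theta)$ changes by more than $2\pi$. So it takes a value in $2\pi\mathbb Z$, and the ray meets $\Gamma_i$.

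The length of $\Gamma_i$ is at most $3\pi\sqrt{1604}\,R_i<378R_i$, and the iterates divide it into $3024$ equal parts. Each point of $\Gamma_i$ is therefore within $R_i/16$ of an iterate. Lemma 3, with $a=R_i/4$, shows that the midpoint chosen in (iii) belongs to every $C_j$.

*The rate.* Let $x^*$ be this midpoint if the algorithm stops. Otherwise let $x^*$ be the point of $C^*\cap K_0$, which is unique by (13). In both cases $x^*\in B(c_i,R_i)$ for every stage $i$ that is performed. An iterate $x_k$ on $\Gamma_i$ has $k\le3025(i+1)$ and $|x_k-x^*|\le41R_i$.

*Monotonicity.* If $C^*\not\subset K_0$, then $C^*\cap K_0$ contains a segment of length $R=R_0/2$. The algorithm then stops at the end of stage $0$.

Suppose that $C^*\subset K_0$, and let $w\in C^*$. Then $|w-c_i|\le R_i$ by (13). With $\varrho=(40-2\theta)R_i>21R_i$, we have

$$\langle\Gamma_i'(\theta),\Gamma_i(\theta)-w\rangle\le-2R_i\varrho+R_i\sqrt{\varrho^2+4R_i^2}<0.$$

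So the distance to $w$ decreases along $\Gamma_i$.

The endpoint of $\Gamma_i$ is more than $20R_i=40R_{i+1}$ away from $c_{i+1}$. The step to $\Gamma_{i+1}(0)$ therefore goes straight towards $c_{i+1}$ and stays outside $B(c_{i+1},R_{i+1})$. It too decreases the distance to $w$. Finally, the step to a midpoint in (iii) reduces this distance from more than $20R_i$ to at most $2R_i$.

We collect these facts in a theorem.

**Theorem 3.** *Let $C_1,\dots,C_r$ be arbitrary closed convex sets in the plane with $d(x_0,C^*)\le R$. Algorithm 2 projects only its own iterates, and these converge to a point $x^*\in C^*$ with*

$$|x_k-x^*|\le164R\cdot2^{-k/3025}.$$

*If $C^*\subset B(x_0,2R)$, then* (1) *holds for every $k\ge1$. Otherwise $x_{3026}\in C^*$.*

Regarding $x_1$ as the starting point, we get a rule for avoiding the tunnel in the plane: start far away, and spiral inwards at a distance proportional to the remaining uncertainty.

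## 4. Examples and concluding remarks

Our first example shows that roundness allows arbitrarily flat contact in every dimension. Let $H=H_0\times\mathbb R$. Let $\varphi:\mathbb R\to[0,\infty)$ be even and convex, and let it vanish only at $0$. Put

$$C_1=\{(t,y):y\ge\varphi(|t|)\},\qquad C_2=H_0\times\{0\}.$$

Then $C^*=\{0\}$. Let $x=(t,y)\ne0$. If $|t|\ge|x|/2$, symmetry and convexity give $f\le f(x)$ on the flat ball $\{(t',y):|t'|\le|t|\}$. Otherwise $f(x)\ge|y|\ge|x|/2$, and so $f\le f(x)$ on $B(0,|x|/2)$. These sets are therefore $2$-round, and Theorem 2 gives one linear rate for all $\varphi$ and all $H_0$. For comparison, take $H_0$ finite-dimensional and $\varphi$ smooth. Circumcentered reflections then have the asymptotic ratio $1-\liminf_{t\to0}\varphi(t)/(t\varphi'(t))$, which may equal $1$ [1, Corollary 4.7].

For the remaining examples, a *method* is any deterministic rule that produces approximations $x_k$ and $r$-tuples $Z_k\in H^r$, with $Z_0=(x_0,\dots,x_0)$. The $j$-th component of each $Z_k$ is projected onto $C_j$. The pair $(x_k,Z_k)$ may depend on the sets only through the projections obtained for $Z_0,\dots,Z_{k-1}$. Memory and computation are unlimited. As in [6], different points may be projected onto different sets.

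We call a method *local* if there is a constant $\Lambda\ge1$ such that all $x_k$, and all components of all $Z_k$, lie within $\Lambda\,d(x_0,C^*)$ of $x_0$. We need this only for pairs of planar sets whose intersection is a single point of $B(x_0,1)$.

A method that projects only its iterates and always satisfies (1) is local, with $\Lambda=2$. The algorithm of [6] is local as well. Indeed, inequalities (24) and (27) of [6] and the proof of Lemma 9 there show that the distance in $H^r$ from $Z_k$ to $(w,\dots,w)$ never increases for $w\in C^*$. This gives $\Lambda=1+\sqrt r$.

**Theorem 4.** *Let $\varepsilon_k>0$ tend to zero. There are two closed convex sets in the plane, with $C^*=\{0\}$, that have the following property. For every local method and all sufficiently large $k$, some starting point with $|x_0|\le1$ gives $|x_k|\ge\varepsilon_k$.*

*Proof.* Passing to a sequence that eventually dominates the given one, we may assume that $\varepsilon_k$ decreases strictly and that $\varepsilon_0=\frac12$. Let $\omega=\frac16(k+2)^{-k}$ on $(2\varepsilon_{k+1},2\varepsilon_k]$, and let $\omega=\frac16$ on $(1,\infty)$. For $t>0$ put

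$$\gamma(t)=\int_0^t\omega(\tau)\,d\tau,\qquad\varphi(\pm t)=\gamma(1)\exp\int_1^t\frac{d\tau}{\gamma(\tau)},$$

and put $\varphi(0)=0$. Since $\gamma(t)\le t/6$, the function $\varphi$ is continuous. For $t>0$, its derivative $\varphi/\gamma$ is locally Lipschitz, and $\varphi''=\varphi(1-\omega)/\gamma^2\ge0$ almost everywhere. So $\varphi$ is convex. As $\varphi'(1)=1$, we have $\varphi\le\gamma$ on $(0,1]$. Let $C_1=\operatorname{epi}\varphi$ and $C_2=\{(t,y):y\le0\}$.

Fix $k\ge\Lambda$, and start from $x_0=(t_0,0)$ with $t_0=2\varepsilon_k$. Put $\gamma_0=\gamma(t_0)$ and $b_i=3\gamma_0(\Lambda+1)^i$. Since $\gamma_0\le t_0\omega(t_0)$, we have $b_k\le t_0/2$. We show that, for $i\le k$, the point $x_i$ and the components of $Z_i$ lie within $b_i-3\gamma_0$ of $x_0$.

This is clear for $i=0$. Suppose that it holds up to some $i<k$. We have $|P_1x_0-x_0|\le\varphi(t_0)\le\gamma_0$. Hence all projections onto $C_1$ obtained so far lie within $b_i-2\gamma_0$ of $x_0$. Their abscissas exceed $t_1=t_0-b_i+\gamma_0\in(0,t_0)$.

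The tangent to $\varphi$ at $t_1$ vanishes at $t_2=t_1-\gamma(t_1)\ge t_0-b_i$. On $(-\infty,t_1]$, replace $\varphi(t)$ by $\varphi'(t_1)|t-t_2|$. The new function is convex. Its epigraph coincides with $C_1$ near each projection obtained so far, so these projections do not change. The method therefore produces the same $x_{i+1}$ and $Z_{i+1}$ for the new problem.

The new intersection is the point $(t_2,0)$, at distance at most $b_i$ from $x_0$. By locality, $x_{i+1}$ and the components of $Z_{i+1}$ lie within $\Lambda b_i\le b_{i+1}-3\gamma_0$ of $x_0$. This completes the induction, and $|x_k|\ge t_0-b_k\ge\varepsilon_k$. □

The last examples apply to all methods. They adapt to projections the resisting-oracle technique of Nemirovski and Yudin [12], in which the problem is constructed while the method runs.

**Theorem 5.** *Let a method for two sets in $\mathbb R^m$, $m\ge2$, be given, and let $x_0=0$. Each of the following occurs for some pair of closed convex sets.*

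(a) *$C^*\subset B(0,R)$ contains a flat ball of radius $\rho$, and $x_N\notin C^*$. Here $R,\rho$ and the integer $N\ge0$ may be prescribed, subject to*

$$N<(m-1)\left\lfloor\log_3\frac{R}{\rho\sqrt{m-1}}\right\rfloor.$$

(b) *$C^*\subset B(0,1)$ is a cube of dimension $m-2$, and $x_k\notin C^*$ for all $k$.*

(c) *If $m\ge3$ and a positive sequence $\varepsilon_k\to0$ is prescribed: $C^*$ is a single point of $B(0,1)$, and $d(x_k,C^*)\ge\varepsilon_k$ for infinitely many $k$.*

*Proof.* Write points as $(t,y)\in\mathbb R^{m-1}\times\mathbb R$, call $y$ the height, and let $C_2=\{y\le0\}$. We maintain a box $Q$ and a convex function $\varphi\ge0$ with zero set $Q$. Initially $Q$ is the cube centred at $0$ with half-side $R/\sqrt{m-1}$, and $\varphi=d(\cdot,Q)$. In (b) and (c) we take $R=1$. Requests for $P_1$ are answered by projecting onto the current $\operatorname{epi}\varphi$, and all answers will have positive height.

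To *shrink* $Q$ to a smaller box $Q'$, we replace $\varphi$ by $\max(\varphi,\vartheta\,d(\cdot,Q'))$. We take $\vartheta\in(0,1]$ so small that the finitely many earlier answers stay in the epigraph. The epigraph only decreases, so they are still the correct projections.

Suppose that a point $z$ is to be projected, and that we have selected a side of $Q$. Let $p=(t,y)$ be the projection of $z$ onto the current epigraph. Replace the selected side by one of its two outer thirds, so that the resulting box $Q'$ misses $t$. Shrink $Q$ to $Q'$, and answer with the new projection $p'$.

We check that $p'$ has positive height if $\vartheta$ is small. The new epigraph contains $(t,\max(y,\vartheta\,d(t,Q')))$, which tends to $p$ as $\vartheta\to0$. Since $p'$ lies in the old epigraph,

$$|p'-p|^2\le|z-p'|^2-|z-p|^2\longrightarrow0.$$

For small $\vartheta$, the point $p'$ therefore does not lie over $Q'$, and its height is positive.

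All functions constructed are $1$-Lipschitz and vanish on the nonempty intersection $Q_\infty$ of the boxes. Let $C_1$ be the epigraph of their supremum. All answers are correct for $C_1$, and $C^*=Q_\infty\times\{0\}$. No point treated as a request lies in $C^*$, because its projection has positive height.

For (a), treat the first $N$ requests and then $x_N$ in this way, selecting the sides cyclically. By the condition on $N$, every half-side of the final box is at least $\rho$.

For (b), treat all requests and all $x_k$ in this way, always selecting the last side.

For (c), always select the last side for the requests. Let $I$ be the current first side, which is a different side because $m\ge3$. Whenever $x_k$ is produced and $\varepsilon_k\le|I|/6$, shrink every side to an outer third. For $I$, choose the third farther from the first coordinate of $x_k$. Then $d(x_k,C^*)\ge|I|/6\ge\varepsilon_k$. As $\varepsilon_k\to0$, this happens infinitely often, and $Q_\infty$ is a point. □

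Part (a) shows that the bound for version b in Theorem 1 has the optimal order when $R/\rho\ge9m$. With $m-1=\lfloor R^2/(9\rho^2)\rfloor$, it shows that the order $R^2/\rho^2$ is optimal among bounds independent of the dimension. Parts (b) and (c) show that finite termination cannot be extended to codimension two, nor the universal rate to dimension three.

We close with the limits of these results. They assume exact projections and count only projection steps. The constants have not been optimized, and no claim is made about practical performance. Theorem 4 concerns the worst starting point for each $k$, and says nothing about the eventual rate from one fixed starting point. We have not treated randomized methods, and we do not know whether a single interruption of (1) suffices for round problems outside the plane.
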